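# ORDER-SHARP CONVERGENCE RATES OF RESTARTED SHIFTED GMRES FOR ACCRETIVE MATRICES AND POSITIVE SHIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted shifted GMRES solves $Ax=b$ and $(A+\alpha I)\hat x=b$ together by keeping the two residuals colinear. Frommer and Glässner proved that the shifted system converges at least as fast as the unshifted one if $A$ is positive real and $\alpha>0$. We determine its worst-case rate up to absolute constants. Let $A$ be nonsingular with hermitian part at least $\mu I$, $\mu\ge0$, and let $\alpha>0$ and $L\ge\max\{\|A\|,\mu+\alpha\}$. For every restart value $k\ge2$ the shifted residual decays exponentially, with a rate per iteration of at least a constant times

$$\frac{\sqrt{\mu(\mu+\alpha)}}{L}+\min\Big\{\frac{\alpha}{L},\frac{k\alpha^2}{L^2}\Big\}.$$

Diagonal matrices of order $k+1$ show that this order is attained for all such parameters with $\mu\le L/2$. We also obtain a bound for the ratio of the two residuals which is best possible for one cycle.

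**Key words.** shifted systems, restarted GMRES, accretive matrices, worst-case convergence

**AMS subject classifications.** 65F10, 15A60

## 1. Introduction.

Let $A\in\mathbf C^{n\times n}$ be a nonsingular matrix, let $\alpha>0$, and put $\hat A=A+\alpha I$. We are interested in the simultaneous solution of

$$Ax=b, \tag{1}$$

$$\hat A\hat x=b. \tag{2}$$

As in [7], we call (1) the *seed* system and (2) the *add* system. All norms are Euclidean, and arithmetic is exact. We assume throughout that

$$\mathrm{Re}\langle Ax,x\rangle\ge\mu\|x\|^2\ \text{ for all }x,\qquad \mu\ge0,\qquad L\ge\max\{\|A\|,\ \mu+\alpha\}. \tag{3}$$

Thus $A$ is accretive, and it is positive real if $\mu>0$. The smallest eigenvalue of the hermitian part of $A^{-1}$ is denoted by $\rho$. It satisfies $\mu/L^2\le\rho\le1/\|A\|$.

The method of Frommer and Glässner [7] applies GMRES($k$) [12] to the seed system and chooses the add iterates so that the residuals stay colinear, $\hat r^{jk}=\beta_{jk}r^{jk}$ after $j$ cycles. The add system then needs no matrix–vector multiplications of its own. Colinear residuals are also used in restarted FOM [13] and with deflated restarts [4], and their compatibility with subspace recycling is examined in [14].

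The add iterates have no minimization property, so the usual GMRES estimates do not apply to them. The main theorem of [7], Theorem 3.3, says that for positive real $A$ they always exist, that both systems converge, and that

$$\|\hat r^{jk}\|\le|\beta_0|\,\|r^{jk}\|. \tag{4}$$

In their study of Stieltjes matrix functions, Frommer, Güttel, and Schweitzer [8, section 6] improved this to

$$\|\hat r^{jk}\|\le(1+\alpha\rho)^{-jk}|\beta_0|\,\|r^{jk}\|. \tag{5}$$

To our knowledge (5) is still the best estimate for general positive real matrices; see [9] for a recent conditional extension of that analysis to sketched methods.

Both (4) and (5) have to be combined with a bound for the seed system. Let us say that an iteration has *rate* $R$ if its residual after $jk$ steps is $O(e^{-jkR})$. The classical estimate of [5] gives the seed system a rate of order $\mu^2/L^2$. The order $\mu/L$ follows from [2] for long cycles, and from the theory of the extragradient method [1, 10, 15] for all $k\ge2$. Since $\rho$ may equal $\mu/L^2$, the factor in (5) may add no more than $\alpha\mu/L^2\le\mu/L$. Under (3) these results therefore guarantee a rate of order $\mu/L$ for the add system. This rate vanishes as $\mu\to0$, however well conditioned $\hat A$ is.

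We show that for $k\ge2$ the correct order is

$$R=\frac{\sqrt{\mu(\mu+\alpha)}}{L}+\min\Big\{\frac{\alpha}{L},\ \frac{k\alpha^2}{L^2}\Big\}. \tag{6}$$

More precisely, under (3) we always have

$$\|\hat r^{jk}\|\le(1+\alpha\|A^{-1}\|)\,e^{-jkR/117}\,\|\hat r^0\|, \tag{7}$$

and if $\mu\le L/2$, there are examples with $\|\hat r^{jk}\|\ge e^{-20jkR}\|\hat r^0\|$ for all $j$. The constants have not been optimized. The first term of (6) is the geometric mean of $\mu/L$ and $(\mu+\alpha)/L$. The second term does not involve $\mu$, and it grows with the restart value until $k$ reaches $L/\alpha$. We also replace the factor in (5) by one which is best possible for one cycle. The algorithm is that of [7], without any change.

Section 2 collects properties of a single cycle. The convergence theorem is proved in section 3 and its sharpness in section 4. Section 5 states what it gives for the multiple mass computations that motivated [7].

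## 2. Shifted GMRES.

Consider a cycle which starts from the seed residual $r\ne0$. Write

$$K_k=\mathrm{span}\{r,Ar,\dots,A^{k-1}r\},\qquad W=AK_k,$$

and let $Q$ be the orthogonal projector onto $W$. The cycle ends with the seed residual

$$(I-Q)r=p(A)r,$$

where $p$ is the GMRES polynomial, $\deg p\le k$, $p(0)=1$. If the add residual was $\beta r$ at the start and $p(-\alpha)\neq0$, then the colinear add iterate exists, and its residual is

$$\beta\,p(A)r/p(-\alpha); \tag{8}$$

see [7, Lemma 2.1]. Note that $p$ does not depend on the shift.

We begin with the known description of the zeros of $p$ as harmonic Ritz values; see [6] and [7, Lemma 3.1]. We include a proof because we need it in determinantal form, and $\deg p<k$ may occur.

**Lemma 2.1.** *Let $\dim K_k=k$, and let $B:W\to W$ be the restriction of $QA^{-1}$ to $W$. Then*

$$p(t)=\det(I-tB)=\prod_{\nu=1}^k(1-\gamma_\nu t),$$

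*where the $\gamma_\nu$ lie in the field of values of $A^{-1}$. In particular, $\mathrm{Re}\,\gamma_\nu\ge0$ and $|p(-\alpha)|\ge1$.*

*Proof.* Write $p(t)=1+\sum_{\nu=1}^kc_\nu t^\nu$. We have $BA^\nu r=A^{\nu-1}r$ for $2\le\nu\le k$, and $BAr=Qr=-\sum_\nu c_\nu A^\nu r$. In the basis $Ar,\dots,A^kr$ the map $B$ is thus a companion matrix with $\det(I-tB)=p(t)$. Its eigenvalues $\gamma_\nu$ lie in the field of values of $A^{-1}$ because $\langle By,y\rangle=\langle A^{-1}y,y\rangle$ for $y\in W$. □

If the Arnoldi process terminates after $k'\le k$ steps, the seed residual vanishes. Lemma 2.1 applies with $k'$ in place of $k$, so the add iterate exists and its residual vanishes as well. All our upper bounds for residuals are trivial from then on. We may therefore assume that $\dim K_{k+1}=k+1$, and hence $p(A)r\ne0$, in every cycle.

**Lemma 2.2.** *We have*

$$|p(-\alpha)|\ge(1+\alpha\rho)\Big(1+2\alpha\rho+\frac{\alpha^2}{\|A\|^2}\Big)^{(k-1)/2}, \tag{9}$$

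*and for every nonzero $x\in K_k$,*

$$|p(-\alpha)|\ge1+\alpha\mu\,\frac{\|x\|^2}{\|Ax\|^2}. \tag{10}$$

*Proof.* By Lemma 2.1, $|p(-\alpha)|$ is the product of the singular values of $N=I+\alpha B$. For $y\in W$,

$$\mathrm{Re}\langle Ny,y\rangle=\|y\|^2+\alpha\,\mathrm{Re}\langle A^{-1}y,y\rangle .$$

Hence all singular values are at least $1+\alpha\rho\ge1$. For $y=Ax$ the right-hand side is at least $\|Ax\|^2+\alpha\mu\|x\|^2$. This bounds the largest singular value from below and proves (10).

Now let $y$ belong to the $(k-1)$-dimensional subspace $A^2K_{k-1}$ of $W$. Then $A^{-1}y\in W$, so that $Ny=y+\alpha A^{-1}y$ and

$$\|Ny\|^2\ge\big(1+2\alpha\rho+\alpha^2/\|A\|^2\big)\|y\|^2.$$

By the Courant–Fischer theorem, $k-1$ singular values are at least the square root of the factor on the right. The remaining one is at least $1+\alpha\rho$, which gives (9). □

The next lemma serves as a substitute for the missing minimization property. Its proof follows the pattern of Céa's lemma and uses the firm nonexpansiveness of resolvents. We state it for an arbitrary shift $\sigma$, since we will also apply it with $\sigma>\alpha$.

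**Lemma 2.3.** *Let $\sigma>0$, $S=A(A+\sigma I)^{-1}$, and $v=p(A)r/p(-\sigma)$. Then $\|S\|\le1$, and*

$$\|Sv\|\le\|q(A)r\| \tag{11}$$

*for every polynomial $q$ of degree $\le k$ with $q(-\sigma)=1$.*

*Proof.* For $y=(A+\sigma I)x$ we have

$$\mathrm{Re}\langle Sy,y\rangle=\|Ax\|^2+\sigma\,\mathrm{Re}\langle Ax,x\rangle\ge\|Sy\|^2.$$

This shows $\|S\|\le1$. The same computation applies to $A^H$, so the number $E=\mathrm{Re}\langle Sv,v\rangle$ satisfies

$$E\ge\|Sv\|^2\quad\text{and}\quad E\ge\|S^Hv\|^2.$$

We can write $q(t)-p(t)/p(-\sigma)=(t+\sigma)g(t)$ with $\deg g\le k-1$. Thus $S(q(A)r-v)=Ag(A)r$ lies in $W$ and is orthogonal to $v$. Consequently,

$$E=\mathrm{Re}\langle q(A)r,S^Hv\rangle\le\|q(A)r\|\sqrt E,$$

and $\|Sv\|\le\sqrt E\le\|q(A)r\|$. □

Passing from $\|Sv\|$ to $\|v\|$ costs a factor $\|S^{-1}\|\le1+\sigma\|A^{-1}\|$. The following form of (11) has the same norm on both sides, so that this factor arises only once, regardless of the number of cycles.

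**Corollary 2.4.** *If $h$ is a polynomial of degree $\le k$ with a simple zero at $-\sigma$, then*

$$\|Sv\|\le\frac{\|h(A)\|}{\sigma|h'(-\sigma)|}\,\|Sr\|.$$

*Proof.* Take $q(t)=-t\,h(t)/\big(\sigma h'(-\sigma)(t+\sigma)\big)$ in (11). □

## 3. Convergence.

From now on let $k\ge2$ and

$$m=\lfloor k/2\rfloor,\qquad \psi(t)=1-t+t^2.$$

The polynomial $\psi$ describes one step of Korpelevich's extragradient method [10]. The following lemma is the linear case of the basic inequality for that method; see also [1, 15].

**Lemma 3.1.** *If $\|C\|\le1$ and $\mathrm{Re}\langle Cx,x\rangle\ge0$ for all $x$, then $\|\psi(C)\|\le1$.*

*Proof.* With $y=x-Cx$ we have $\psi(C)x=x-Cy$ and

$$\|x-Cy\|^2=\|x\|^2-2\,\mathrm{Re}\langle Cy,y\rangle+\|C^2x\|^2-\|Cx\|^2\le\|x\|^2.\qquad\square$$

**Corollary 3.2.** *Let $L=1$ and $0\le\tau\le\alpha$. There is a polynomial $q_\tau$ of degree $\le k$ with $q_\tau(-\tau)=1$ and $\|q_\tau(A)\|\le e^{-m(\mu+\tau)}$.*

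*Proof.* By (3), $\|(A-\mu I)x\|^2\le\|Ax\|^2-\mu^2\|x\|^2$, so Lemma 3.1 applies to $C=A-\mu I$. Take $q_\tau(t)=\big(\psi(t-\mu)/\psi(-\tau-\mu)\big)^m$ and use $\psi(-t)\ge e^t$ for $0\le t\le1$. □

We next show that a cycle can make little progress on the seed system only if $K_k$ contains a vector which $A$ nearly annihilates. By (10), such a vector benefits the add system. The balance between these two effects produces the square root in (6).

**Lemma 3.3.** *Let $L=1$ and $s=\|p(A)r\|/\|r\|$. Then $s<1$, and there is a nonzero $x\in K_k$ with*

$$\frac{\|x\|^2}{\|Ax\|^2}\ge\frac{m^2}{4z},\qquad\text{where } z=\frac1{s^2}-1.$$

*Proof.* Let $\|r\|=1$ and $u=p(A)r$. For every polynomial $f$ of degree $\le k$ the vector $f(A)r-f(0)u$ lies in $W$, and therefore

$$\langle f(A)r,u\rangle=f(0)s^2. \tag{12}$$

Write $1-\psi(t)^m=t\,g(t)$. Then $\deg g\le k-1$ and $g(0)=m$. For $x=g(A)r\in K_k$, (12) gives $\|x\|\ge ms>0$.

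For both $f=1$ and $f=\psi^m$, (12) and Lemma 3.1 yield

$$\|f(A)r-u\|^2=\|f(A)r\|^2-s^2\le1-s^2.$$

Hence $0<\|Ax\|=\|r-\psi(A)^mr\|\le2\sqrt{1-s^2}$, and both assertions follow. □

The last ingredient transfers an estimate from a large shift to a smaller one.

**Lemma 3.4.** *Let $P$ be a product of GMRES polynomials of $A$, let $0<\alpha\le\sigma$, and put $\theta=\alpha^2/\sigma^2$. Then $|P(-\alpha)|\ge|P(-\sigma)|^\theta$.*

*Proof.* By Lemma 2.1 it suffices to consider one factor $1-\gamma t$ with $\mathrm{Re}\,\gamma\ge0$. Since $\alpha\ge\theta\sigma$, Bernoulli's inequality gives

$$|1+\alpha\gamma|^2\ge1+\theta\big(2\sigma\,\mathrm{Re}\,\gamma+\sigma^2|\gamma|^2\big)\ge|1+\sigma\gamma|^{2\theta}.\qquad\square$$

**Theorem 3.5.** *Let $A$ be nonsingular, let $\alpha>0$, and assume* (3). *Let $k\ge2$, $m=\lfloor k/2\rfloor$, and $\hat r^0=\beta_0r^0$. Then all iterates of restarted shifted GMRES exist, and the method converges for both systems. For all $j\ge0$,*

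$$\|\hat r^{jk}\|\le(1+\alpha\rho)^{-j}\Big(1+2\alpha\rho+\frac{\alpha^2}{\|A\|^2}\Big)^{-j(k-1)/2}|\beta_0|\,\|r^{jk}\|, \tag{13}$$

$$\|\hat r^{jk}\|\le\exp\Big(-\frac{jm\sqrt{\mu(\mu+\alpha)}}{3L}\Big)\|\hat r^0\|, \tag{14}$$

$$\|\hat r^{jk}\|\le(1+\alpha\|A^{-1}\|)\exp\Big(-j\min\Big\{\frac{m\alpha}{2L},\frac{m^2\alpha^2}{12L^2}\Big\}\Big)\|\hat r^0\|. \tag{15}$$

*In particular,* (7) *holds with $R$ from* (6).

*Proof.* Dividing $A$, $\alpha$, and $\mu$ by $L$ changes neither the residuals generated from $r^0,\hat r^0$ nor the assertions. We therefore take $L=1$.

Existence follows from Lemma 2.1, and (13) follows from (8) and (9). Lemma 3.3 shows that in every cycle

$$s^{-2}\ge1+\frac{m^2}{4\|A^{-1}\|^2}.$$

So the seed system converges, also for $\mu=0$, and by (13) the add system does too.

*Proof of* (14). One cycle multiplies the norm of the add residual by $\hat s=s/|p(-\alpha)|\le s$. With $X=m\sqrt{\mu(\mu+\alpha)}$ we have to show that $\hat s\le e^{-X/3}$. This is clear for $\mu=0$, so let $\mu>0$.

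Suppose first that $X\le2$. By (10), Lemma 3.3, and the Cauchy–Schwarz inequality,

$$\hat s^{-2}\ge(1+z)\Big(1+\frac{\alpha\mu m^2}{4z}\Big)^2\ge(1+z)\Big(1+\frac{\alpha\mu m^2}{2z}\Big)\ge\Big(1+m\sqrt{\alpha\mu/2}\Big)^2.$$

Corollary 3.2 with $\tau=0$ and the minimization property of GMRES give in addition $\hat s^{-1}\ge s^{-1}\ge1+m\mu$. The larger of $m\sqrt{\alpha\mu/2}$ and $m\mu$ is at least $X/\sqrt3$. Hence

$$\hat s^{-1}\ge1+X/\sqrt3\ge e^{X/3}.$$

The last inequality holds at $X=0$ and $X=2$, and in between by convexity.

Suppose now that $X\ge2$, and put $Y=\sqrt{1+\alpha/\mu}$. Then $m(\mu+\alpha)=XY$ and $1+\alpha\|A^{-1}\|\le Y^2$. Lemma 2.3, with $\sigma=\alpha$ and $q=q_\alpha$ from Corollary 3.2, yields

$$\hat s\le Y^2e^{-XY}\le e^{2(Y-1)-XY}\le e^{-X}.$$

*Proof of* (15). Recall that $\alpha\le1$. If $m\le5$, we use (13) and $\|r^{jk}\|\le\|r^0\|$. This suffices because

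$$\frac{k-1}{2}\log(1+\alpha^2)\ge\frac{(2m-1)\alpha^2}{3}\ge\frac{m^2\alpha^2}{12}.$$

For $m\ge6$ we introduce the auxiliary shift $\sigma=\max\{\alpha,6/m\}\le1$ and put

$$d=\lceil2/\sigma\rceil,\qquad w=\psi(-\sigma),\qquad h=\psi^{m-d}\,(\psi^d-w^d).$$

Since $d\le3/\sigma\le m/2$, the function $h$ is a polynomial of degree $2m\le k$. It vanishes at $-\sigma$, and Lemma 3.1 gives $\|h(A)\|\le1+w^d\le2w^d$. From $|\psi'(-\sigma)|=1+2\sigma\ge w$ we obtain

$$\sigma|h'(-\sigma)|=\sigma d\,w^{m-1}(1+2\sigma)\ge2w^m.$$

The factor in Corollary 2.4 is therefore at most $w^{d-m}\le e^{-m\sigma/2}$.

Normalize $\|r^0\|=1$, and let $P$ be the product of the GMRES polynomials of the first $j$ cycles. Applying Corollary 2.4 to each of these cycles, we find

$$\frac{\|P(A)r^0\|}{|P(-\sigma)|}\le\|S^{-1}\|\,e^{-jm\sigma/2}\,\|Sr^0\|\le(1+\sigma\|A^{-1}\|)\,e^{-jm\sigma/2}.$$

As $\|P(A)r^0\|\le1$, Lemma 3.4 with $\theta=\alpha^2/\sigma^2$ now gives

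$$\frac{\|P(A)r^0\|}{|P(-\alpha)|}\le\Big(\frac{\|P(A)r^0\|}{|P(-\sigma)|}\Big)^\theta\le(1+\theta\sigma\|A^{-1}\|)\,e^{-jm\theta\sigma/2}.$$

By (8), the left-hand side is the factor by which $j$ cycles reduce the add residual. Since $\theta\sigma=\min\{\alpha,m\alpha^2/6\}$, this proves (15).

*Proof of* (7). Denote the two terms of (6) by $R_1$ and $R_2$. Because $m\ge k/3$, the exponentials in (14) and (15) are at most $e^{-jkR_1/9}$ and $e^{-jkR_2/108}$, respectively. Finally, $\max\{R_1/9,R_2/108\}\ge R/117$. □

Since $\rho\le1/\|A\|$, estimate (13) implies (5) and hence (4). Unlike (5), it gives a geometric gain over the seed system even for $\rho=0$.

## 4. Sharpness.

Our main example has order $k+1$. For normal matrices of this order the worst-case starting vector and its GMRES polynomial were determined by Liesen and Tichý [11]; the restarted iteration is studied in [3, section 10]. The next lemma evaluates that polynomial at the shift.

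**Lemma 4.1.** *Let $A=\mathrm{diag}(\lambda_0,\dots,\lambda_k)$ have distinct nonzero entries with nonnegative real parts, and let $\omega(t)=\prod_\nu(t-\lambda_\nu)$. There is a vector $r^0$ without zero components for which all cycles have the same GMRES polynomial and $\|\hat r^{jk}\|=\Delta^{-j}\|\hat r^0\|$ for all $j$, where*

$$\Delta=|\omega(-\alpha)|\;\Big|\sum_{\nu=0}^k\frac{\lambda_\nu}{|\lambda_\nu|\,|\omega'(\lambda_\nu)|\,(\lambda_\nu+\alpha)}\Big|. \tag{16}$$

*Proof.* Let $\ell_\nu(t)=\omega(t)/\big((t-\lambda_\nu)\omega'(\lambda_\nu)\big)$ be the Lagrange polynomials, and put

$$\Lambda=\sum_\nu|\ell_\nu(0)|,\qquad p(t)=\frac1\Lambda\sum_\nu\frac{|\ell_\nu(0)|}{\ell_\nu(0)}\,\ell_\nu(t).$$

Then $p(0)=1$. Suppose that the components of $r$ satisfy $|r_\nu|^2=c\,|\ell_\nu(0)|$ with $c>0$. For $\deg f\le k$ we have

$$\langle f(A)r,p(A)r\rangle=\frac c\Lambda\sum_\nu\ell_\nu(0)f(\lambda_\nu)=\frac c\Lambda f(0).$$

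Thus $p(A)r\perp W$, and $p$ is the GMRES polynomial. Since $|p(\lambda_\nu)|=1/\Lambda$ for all $\nu$, the next residual satisfies the same hypothesis with $c/\Lambda^2$ in place of $c$. By (8), every cycle divides the norm of the add residual by $\Lambda|p(-\alpha)|$. Inserting the formula for $\ell_\nu$ gives (16). □

**Theorem 4.2.** *Let $k\ge2$, $0\le\mu\le L/2$, and $0<\alpha\le L-\mu$. There are a nonsingular diagonal matrix $A$ of order $k+1$ satisfying* (3) *and a vector $r^0\ne0$ such that, with $R$ from* (6),

$$\|\hat r^{jk}\|\ge e^{-20jkR}\,\|\hat r^0\|\qquad\text{for all } j\ge0.$$

*Proof.* We take $L=1$ and put

$$a=\mu+\alpha,\qquad Z=kR,\qquad \eta=\frac{\sqrt{\min\{Z,1\}}}{2k}.$$

Let $m'=k-1-m$, which equals $m$ or $m-1$. Let $J=\{-m',\dots,m\}\setminus\{0\}$ and $t_\nu=\nu/k$ for $\nu\in J$. The eigenvalues of $A$ are the $k+1$ numbers

$$\mu\pm i\eta\qquad\text{and}\qquad\mu+it_\nu,\quad\nu\in J.$$

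They are distinct and nonzero, and (3) holds. By Lemma 4.1 it remains to prove $\log\Delta\le20Z$.

Define

$$f(t)=\prod_{\nu\in J}(1-t/t_\nu),\qquad T=\prod_{\nu\in J}|t_\nu|,\qquad G=|f(ia)|.$$

The quantities in (16) are then

$$|\omega(-\alpha)|=(a^2+\eta^2)TG,\qquad|\omega'(\mu\pm i\eta)|=2\eta Tf(\pm\eta),$$

$$|\omega'(\mu+it_\nu)|=(t_\nu^2-\eta^2)\,T\,|f'(t_\nu)|.$$

We will use $k\eta\le1/2$ and $\sum_{\nu\ge1}(\nu^2-1/4)^{-1}=2$.

First consider the eigenvalues $\mu+it_\nu$. Since a central binomial coefficient is the largest in its row,

$$|t_\nu f'(t_\nu)|=\frac{(m'+\nu)!\,(m-\nu)!}{m'!\,m!}\ge1.$$

Together with $|a+it_\nu|\ge|t_\nu|$, this shows that their total contribution to $\Delta$ is at most

$$G\sum_{\nu\in J}\frac{a^2+\eta^2}{t_\nu^2-\eta^2}\le4Gk^2(a^2+\eta^2). \tag{17}$$

The eigenvalues $\mu\pm i\eta$ contribute

$$\frac G2\Big(\frac{\zeta}{f(\eta)}+\frac{\bar\zeta}{f(-\eta)}\Big),\qquad\zeta=\frac{(\mu+i\eta)(a-i\eta)}{\eta\,|\mu+i\eta|}=\frac{\mu a+\eta^2+i\eta\alpha}{\eta\,|\mu+i\eta|}. \tag{18}$$

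Let $\delta=0$ for odd $k$ and $\delta=2$ for even $k$. Then $1/f(\pm\eta)=(1\pm\delta\eta)F$, where

$$F=\prod_{\nu=1}^m\Big(1+\frac{k^2\eta^2}{\nu^2-k^2\eta^2}\Big)\le e^{2k^2\eta^2}.$$

So (18) equals $GF(\mathrm{Re}\,\zeta+i\delta\eta\,\mathrm{Im}\,\zeta)$. We have $0\le\mathrm{Re}\,\zeta\le1+\mu a/\eta^2$ and $0\le\eta\,\mathrm{Im}\,\zeta\le\alpha$. The modulus of (18) is therefore at most

$$GF\sqrt{(1+\mu a/\eta^2)^2+4\alpha^2}\le GF\,(1+\mu a/\eta^2+2\alpha^2).$$

Adding (17) and using $2\alpha^2\le k^2a^2$, we arrive at

$$\Delta\le\big[G\,(1+5k^2a^2)\big]\cdot\big[e^{6k^2\eta^2}(1+\mu a/\eta^2)\big]. \tag{19}$$

To bound the first bracket, put $\xi=ka$ and $\varphi(\xi)=\min\{\xi,\xi^2\}$. We have

$$G\le\prod_{\nu\ge1}\Big(1+\frac{\xi^2}{\nu^2}\Big)=\frac{\sinh\pi\xi}{\pi\xi},$$

so that $\log G\le\min\{\pi\xi,\pi^2\xi^2/6\}$. Also, $\log(1+5\xi^2)\le\min\{\sqrt5\,\xi,5\xi^2\}$. Since $\varphi$ has Lipschitz constant 2, the logarithm of the first bracket is at most

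$$7\varphi(ka)\le7\big(\varphi(k\alpha)+2k\mu\big)\le14Z.$$

In the second bracket, $6k^2\eta^2\le3Z/2$. Furthermore, $k^2\mu a\le Z^2$ gives

$$\log(1+\mu a/\eta^2)\le\log\big(1+4Z^2/\min\{Z,1\}\big)\le4Z.$$

Hence (19) yields $\log\Delta\le20Z$. □

Theorems 3.5 and 4.2 also measure the price of colinearity. By Corollary 3.2, GMRES($k$) applied directly to the add system has a rate of at least $(\mu+\alpha)/(3L)$. On the other hand,

$$\frac{R}{(\mu+\alpha)/L}=\sqrt{\frac{\mu}{\mu+\alpha}}+\frac{\alpha}{\mu+\alpha}\min\Big\{1,\frac{k\alpha}{L}\Big\}.$$

The colinear iterates thus have a guarantee of the same order if $\alpha\le\mu$ or $k\ge L/\alpha$. When both $\mu/\alpha$ and $k\alpha/L$ tend to zero, they can be slower by an unbounded factor.

We turn to estimate (13).

**Proposition 4.3.** *Let $k\ge2$, $\alpha>0$, and $0\le\mu<L$. Among the diagonal matrices of order $k+1$ with hermitian part $\mu I$, $\|A\|=L$, and $\rho=\mu/L^2$, and all starting vectors without zero components, the infimum of $|p(-\alpha)|$ equals the right-hand side of* (9). *Hence the factor in* (13) *cannot be reduced for $j=1$.*

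*Proof.* Let $\lambda_\pm=\mu\pm i\sqrt{L^2-\mu^2}$. Choose distinct nonzero $\lambda_1,\dots,\lambda_{k-1}$ on the open segment between $\lambda_+$ and $\lambda_-$, and put

$$A=\mathrm{diag}(\lambda_+,\lambda_-,\lambda_1,\dots,\lambda_{k-1}),\qquad f(t)=\prod_{\nu=1}^{k-1}(1-t/\lambda_\nu).$$

Let $p_M$ be the GMRES polynomial for $r=(1/f(\lambda_+),1/f(\lambda_-),M,\dots,M)^T$. Comparison with $f(t)(1-\gamma t)$ gives

$$\|p_M(A)r\|^2\le|1-\gamma\lambda_+|^2+|1-\gamma\lambda_-|^2\qquad\text{for all }\gamma\in\mathbf C. \tag{20}$$

As $M\to\infty$, the polynomials $p_M$ therefore remain bounded at all $k+1$ eigenvalues and tend to zero at $\lambda_1,\dots,\lambda_{k-1}$. Every limit point has the form $f(t)(1-\gamma t)$, with $\gamma$ minimizing the right-hand side of (20). The unique minimizer is $\gamma=\mu/L^2=\rho$. Thus

$$|p_M(-\alpha)|\to(1+\alpha\rho)\prod_{\nu=1}^{k-1}|1+\alpha/\lambda_\nu|.$$

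Now let all $\lambda_\nu$ tend to $\lambda_+$, and note that $|1+\alpha/\lambda_+|^2=1+2\alpha\rho+\alpha^2/L^2$. □

Two further features of Theorem 3.5 are necessary. The first is the restriction $k\ge2$. For $k=1$, $A=\mathrm{diag}(\lambda_+,\lambda_-)$, and $r^0=(1,1)^T$, every cycle has $p(t)=1-\mu t/L^2$. The add residual is then reduced by exactly

$$\sqrt{1-\mu^2/L^2}\,\big/\,(1+\alpha\mu/L^2)$$

per step. For $\mu\le L/2$ and $\alpha\le L$ this is a rate of order $\mu(\mu+\alpha)/L^2$, the square of the first term of (6). For $\mu=0$ the iteration stagnates.

Second, the prefactor in (15) cannot be replaced by a constant independent of $A$. Take $L=1$, $\mu=0$, and $A=\mathrm{diag}(\varepsilon,A')$ with $\varepsilon>0$, where $A'$ is diagonal with $k+1$ distinct entries on the segment $[i/2,i]$. Let $r^0=(1,r')$, where $r'$ is the unit vector given for $A'$ by Lemma 4.1. For $\varepsilon=0$ the least squares problems of the successive cycles differ from those for $(A',r')$ only by an additive constant, and they have full rank. As $\varepsilon\to0$, the GMRES polynomial of each fixed cycle therefore tends to the polynomial $p$ for $(A',r')$, and the first component of $r^{jk}$ tends to 1. By Lemma 2.1, $|p(-\alpha)|\le(1+4\alpha^2)^{k/2}$. Hence, for every $j$,

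$$\liminf_{\varepsilon\to0}\ \|\hat r^{jk}\|/\|\hat r^0\|\ge2^{-1/2}e^{-2jk\alpha^2}.$$

For $\alpha=1/100$ and $k=1200$, say, the right-hand side is $2^{-1/2}e^{-0.24j}$, whereas the exponential in (15) is $e^{-3j}$.

## 5. Application in QCD.

The computations in [7] concern systems $(MI-D)x=b$ with a Wilson hopping matrix $D$ and several mass parameters $M$. Let $M_*$ be the largest eigenvalue of the hermitian part of $D$, so that $MI-D$ is positive real precisely for $M>M_*$. Suppose that the seed mass satisfies $M_0\ge M_*$ and that $A=M_0I-D$ is nonsingular. For a heavier mass $M$, assumption (3) holds with

$$\mu=M_0-M_*,\qquad\alpha=M-M_0,\qquad L=\max\{\|A\|,\ M-M_*\}.$$

Let $k\ge2$ and $0<\varepsilon<1$. By (14) and (15), the relative residual for the mass $M$ is at most $\varepsilon$ as soon as the number $jk$ of iterations reaches

$$\min\Big\{\frac{9L\,\log(1/\varepsilon)}{\sqrt{(M_0-M_*)(M-M_*)}},\ \ 108\max\Big\{\frac L\alpha,\frac{L^2}{k\alpha^2}\Big\}\log\frac{1+\alpha\|A^{-1}\|}{\varepsilon}\Big\},$$

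where the first entry is omitted if $M_0=M_*$. By (13), the same accuracy is also reached once

$$j(k-1)\ge\frac{2\log(1/\varepsilon)}{\log(1+\alpha^2/L^2)}.$$

This last count stays bounded as $M_0$ decreases to $M_*$ with $M$ fixed. The updates for a heavier mass can thus be stopped after a number of cycles that does not depend on the conditioning of the seed system. These are upper bounds only: the examples of section 4 are not Wilson matrices, and we make no assertion for seed masses below $M_*$.

## REFERENCES

[1] W. Azizian, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, *A tight and unified analysis of gradient-based methods for a whole spectrum of games*, arXiv:1906.05945, 2019.

[2] B. Beckermann, S. A. Goreinov, and E. E. Tyrtyshnikov, *Some remarks on the Elman estimate for GMRES*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 772–778.

[3] M. J. Colbrook, G. Stepaniants, and A. Townsend, *A complete resolution of Forsythe's conjecture: Consequences for restarted Krylov methods and discrete dynamics*, arXiv:2609.04659, 2026.

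[4] D. Darnell, R. B. Morgan, and W. Wilcox, *Deflated GMRES for systems with multiple shifts and multiple right-hand sides*, Linear Algebra Appl., 429 (2008), pp. 2415–2434.

[5] S. Eisenstat, H. Elman, and M. Schultz, *Variational iterative methods for nonsymmetric systems of linear equations*, SIAM J. Numer. Anal., 20 (1983), pp. 345–357.

[6] R. Freund, *Quasi-kernel polynomials and their use in non-Hermitian matrix iterations*, J. Comput. Appl. Math., 43 (1992), pp. 135–158.

[7] A. Frommer and U. Glässner, *Restarted GMRES for shifted linear systems*, SIAM J. Sci. Comput., 19 (1998), pp. 15–26.

[8] A. Frommer, S. Güttel, and M. Schweitzer, *Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 1602–1624.

[9] S. Güttel, J. Liu, and L. Nyman, *Sketch-and-restart: Randomized sketching in quadrature-based restarting for matrix functions*, arXiv:2607.10354, 2026.

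[10] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Èkonom. i Mat. Metody, 12 (1976), pp. 747–756.

[11] J. Liesen and P. Tichý, *The worst-case GMRES for normal matrices*, BIT, 44 (2004), pp. 79–98.

[12] Y. Saad and M. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[13] V. Simoncini, *Restarted full orthogonalization method for shifted linear systems*, BIT, 43 (2003), pp. 459–466.

[14] K. M. Soodhalter, D. B. Szyld, and F. Xue, *Krylov subspace recycling for sequences of shifted linear systems*, Appl. Numer. Math., 81 (2014), pp. 105–118.

[15] P. Tseng, *On linear convergence of iterative methods for the variational inequality problem*, J. Comput. Appl. Math., 60 (1995), pp. 237–252.
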